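# A single BFGS matrix attains the optimal dimension-free superlinear exponent in strongly convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unconstrained problems with $m$ strongly convex objectives, whose Hessians are Lipschitz continuous and have eigenvalues in a known interval $[1/\kappa,\kappa]$. We propose a nonmonotone Quasi-Newton method that computes the Pareto optimal point associated with any given reference vector. All the objectives share one BFGS matrix, with clipped eigenvalues, built from at most $M$ vector pairs. The weights combining the objectives are treated as unknowns of the secant equation and are learned together with the matrix. From any starting point, the relative error after $N$ evaluations of the objectives and their gradients is at most

$$\left[C\left(\frac{\Sigma}{\min\{M,N\}}+\frac{m\ln(1+N)+\Lambda}{N}\right)\right]^{N/2}.$$

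Here $C$ is polynomial in $\kappa$, $\Sigma$ is the squared Frobenius distance between the initial matrix and an optimal combination of the Hessians, and $\Lambda$ is logarithmic in the initial error. No independence of the gradients, uniqueness of the multipliers or strict complementarity is required. For fixed $M$, the bound gives a linear convergence factor that tends to zero as $M$ grows. Without a memory limit, it gives the rate $N^{-(1/2-o(1))N}$. No deterministic first-order method achieves a better exponent uniformly in the number of variables, even for one objective.

**Keywords** Multi-objective optimization · Quasi-Newton methods · Limited memory · Superlinear convergence · Finite minimax problems

**Mathematics Subject Classification** 90C29 · 90C47 · 90C53 · 90C60

## 1 Introduction

In Multi-Objective Optimization (MOO), several functions have to be minimized together, and solutions are understood in the sense of Pareto. Many scalar algorithms have been extended to this setting, starting with steepest descent [1] and Newton's method [2]. The Quasi-Newton methods in [3, 4] keep one matrix per objective and converge superlinearly on strongly convex problems. Their drawback is cost: $m$ dense matrices are stored, and each direction solves a quadratically constrained problem.

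Ansary and Panda [5] proposed to approximate only a convex combination of the Hessians. Lapucci and Mansueto [6] observed that a single matrix makes a limited memory implementation possible, and proved R-linear convergence for strongly convex objectives. Their method performs very well on large problems, but their estimate does not improve with the memory size. Their experiments also suggest that one matrix may carry too little curvature information when $m>2$. This raises a basic question: how much speed must be lost when all the objectives share one matrix?

The available answers are partial. With a shared matrix, a monotone line search can reject the unit step, and an aggregated line search restores local superlinear convergence; see [7] and the discussion in [8]. The superlinear result in [9] assumes eventual unit steps and a Dennis–Moré type condition. For the closely related finite minimax problem, Abbasov [10] proves local superlinear convergence of a single matrix BFGS method under affine independence of the active gradients and strict complementarity. Zhao [11] obtains linear rates for an L-BFGS method on a fixed smoothing of that problem. Stabilized SQP methods [12, 13], including the Quasi-Newton version in [14], allow for degeneracy, but these results are local and rest on problem-dependent error bounds.

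Much more is known for one objective. Rodomanov and Nesterov [15] proved local BFGS rates of the form $(\mathrm{const}/N)^{N/2}$, and explicit global rates were obtained in [16, 17]. There are also results for a greedy limited memory method [18] and for linear equality constraints [19]. In all these cases, the matrix to be approximated is determined by the solution. In MOO it also depends on the multipliers, which may be nonunique or arbitrarily ill-determined.

In this work we show that, for strongly convex objectives with known spectral bounds and Lipschitz Hessians, sharing the matrix costs nothing in the dimension-free superlinear exponent. The main contributions are the following.

- (i) We introduce a method in which the secant equation corrects both the matrix and the weights of the objectives. It converges to the Pareto optimal point selected by a reference vector, although the individual objectives need not decrease at every iteration.
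- (ii) We prove the global bound stated in the abstract. It counts all evaluations, quantifies the benefit of memory and involves no measure of nondegeneracy.
- (iii) Without a memory limit, and with the other parameters fixed, the method reaches relative accuracy $\varepsilon$ within $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations. When the dimension is unrestricted, this is optimal among deterministic first-order methods, including the constant $2$.

To the best of our knowledge, (ii) is the first explicit global superlinear rate for a single matrix Quasi-Newton method in MOO or finite minimax optimization. It also applies to strongly convex programs with nonlinear convex constraints (Remark 3).

Several of our tools are known. The log-determinant analysis of BFGS originates in [20, 21], and the weights are updated by the online Newton step [22]. Online learning of a matrix with restricted spectrum is used in [17], and stabilizing the multipliers is the idea of [12]. Our key observation is that the effect of wrong weights on a suitable BFGS potential is *linear* in the unknown multiplier, with computable coefficients. Function values provide a second linear inequality for the same multiplier, and one regret bound controls both.

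The paper is organized as follows. Section 2 collects the preliminaries. The method is described in Sect. 3 and analyzed in Sect. 4. In Sect. 5 we prove that its exponent is optimal, and Sect. 6 contains concluding remarks.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T. \tag{1}$$

The Jacobian of $F$ is $J_F(x)\in\mathbb R^{m\times n}$. An *evaluation* is the computation of $F$ and $J_F$ at one point. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Vector inequalities are componentwise. The unit simplex of $\mathbb R^m$ is $\Delta$, and $f_\lambda=\sum_j\lambda_jf_j$ for $\lambda\in\Delta$.

**Definition 1** A point $\bar x$ is *Pareto optimal* for problem (1) if $F(y)\le F(\bar x)$ implies $F(y)=F(\bar x)$.

The following assumption is in force throughout the paper.

**Assumption 1** The function $F$ is twice continuously differentiable, and a constant $\kappa\ge1$ is known such that

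$$\kappa^{-1}I\preceq\nabla^2f_j(x)\preceq\kappa I,\qquad\forall x\in\mathbb R^n,\quad j=1,\dots,m.$$

Our initial Quasi-Newton matrix will be the identity. Any other positive definite choice reduces to this one by a linear change of variables.

### 2.1 Prescribing a Pareto optimal point

Given a reference vector $z\in\mathbb R^m$, we consider the Pascoletti–Serafini problem [23]

$$\min_{x\in\mathbb R^n}\phi(x)=\max_{j=1,\dots,m}\{f_j(x)-z_j\}. \tag{2}$$

**Lemma 1** *Problem (2) has a unique solution $x^*$, which is Pareto optimal. Every Pareto optimal point solves (2) for some $z$. Moreover, there exists $\lambda^*\in\Delta$ such that*

$$J_F(x^*)^T\lambda^*=\mathbf 0,\qquad(\lambda^*)^T(F(x^*)-z)=\phi(x^*). \tag{3}$$

**Proof** See Appendix A. □

For instance, $z=F(x_0)$ selects the point with the largest common improvement over $x_0$. Replacing $F$ by $F-z$, we take $z=\mathbf 0$ from now on.

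We fix *any* multiplier $\lambda^*$ satisfying (3). For all $x\in\mathbb R^n$ and $\lambda\in\Delta$, we then have

$$f_\lambda(x^*)\le\phi(x^*),\qquad f_{\lambda^*}(x)\ge\phi(x^*)+\frac{\|x-x^*\|^2}{2\kappa},\qquad\|\nabla f_{\lambda^*}(x)\|\le\kappa\|x-x^*\|. \tag{4}$$

Progress is measured through the gradient step for minimax problems [24, Sect. 2.3]:

$$T(x)=\arg\min_{y\in\mathbb R^n}\ \max_j\{f_j(x)+\nabla f_j(x)^T(y-x)\}+\frac\kappa2\|y-x\|^2,\qquad\omega(x)=2\kappa^2\|T(x)-x\|. \tag{5}$$

Both quantities are obtained from one evaluation and a quadratic program over $\Delta$.

**Lemma 2** *Let $\ell=\lceil2\kappa^2\ln(8\kappa^2)\rceil$. For all $x\in\mathbb R^n$,*

$$\|x-x^*\|\le\omega(x)\le4\kappa^2\|x-x^*\|,\qquad\omega(T^\ell(x))\le\omega(x)/2.$$

**Proof** See Appendix A. □

### 2.2 Single Hessian matrix approximation

In [5, 6], a matrix $H\succ0$ approximates the inverse of a convex combination of the Hessians. Given a step $s\ne\mathbf 0$ from $x$ and weights $\lambda\in\Delta$, one sets

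$$Y=J_F(x+s)-J_F(x),\qquad u=Y^T\lambda,\qquad\rho=1/(s^Tu), \tag{6}$$

and applies the BFGS formula

$$\bar H=(I-\rho su^T)H(I-\rho us^T)+\rho ss^T. \tag{7}$$

By Assumption 1, $u=Gs$, where $G=\int_0^1\nabla^2f_\lambda(x+ts)\,dt$ has its eigenvalues in $[1/\kappa,\kappa]$. Hence $\rho>0$ and $\bar H\succ0$. Expanding (7) gives

$$\bar H=H+sp^T+ps^T,\qquad p=\rho\left(I-\frac\rho2su^T\right)(s-Hu). \tag{8}$$

We will also use the classical identity [20]

$$\det(\bar H)=\det(H)\,\rho\,s^TH^{-1}s. \tag{9}$$

## 3 A limited memory Quasi-Newton method with learned weights

The method is stated in Algorithm 1. Besides $x_k$ and $H^k$, it maintains an estimate $w^k\in\Delta$ of the multiplier and an $m\times m$ matrix $E^k$. The operator $\operatorname{clip}$ replaces each eigenvalue of a symmetric matrix by the nearest point of $[1/\kappa,\kappa]$ and keeps the eigenvectors. All subproblems are solved exactly.

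---

**Algorithm 1** Limited Memory Quasi-Newton Method with Learned Weights

**Require:** $F$, $x_0\in\mathbb R^n$, $w^0\in\Delta$, $\kappa$, $M\in\mathbb N_+\cup\{\infty\}$.

Set $\beta=1/(432\kappa^{12})$, $K=18\kappa^9/\beta$, $H^0=I$, $E^0=I$. **For** $k=0,1,2,\dots$ **do**:

1. Let $\omega_k=\omega(x_k)$ and $\tau_k=K\omega_k^2$. **If** $\omega_k=0$, **return** $x_k$.

2. Compute a solution $\lambda^k$ of
$$\max_{\lambda\in\Delta}\ \lambda^TF(x_k)-\frac12\lambda^TJ_F(x_k)H^kJ_F(x_k)^T\lambda-\tau_k\|\lambda-w^k\|_1, \tag{10}$$
and let $s_k=-H^kJ_F(x_k)^T\lambda^k$. Call the step *short* if $\|s_k\|\le3\kappa^2\omega_k$, and *long* otherwise.

3. **If** the step is short, evaluate $F$ and $J_F$ at $y_k=x_k+s_k$ and set $v^k=F(y_k)$. **Else** set $v^k=F(x_k)+J_F(x_k)s_k$.

4. **If** the step is short and nonzero, compute $Y_k,u_k,\bar H^k,p_k$ by (6)–(8) from $x_k,s_k,\lambda^k,H^k$, and set $h^k=2Y_kp_k$. **Else** set $\bar H^k=H^k$ and $h^k=\mathbf 0$.

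5. **If** $M<\infty$ and $M$ divides $k+1$, set $H^{k+1}=I$. **Else** set $H^{k+1}=\operatorname{clip}(\bar H^k)$.

6. Set
$$g_j^k=\max\left\{\frac{v_j^k-\max_iv_i^k}{3\tau_k},\,-1\right\}\quad(j=1,\dots,m),\qquad q^k=\frac{g^k+\beta h^k}{2}, \tag{11}$$
$$E^{k+1}=E^k+q^k(q^k)^T,\qquad w^{k+1}=\arg\max_{w\in\Delta}\ (q^k)^Tw-\frac12(w-w^k)^TE^{k+1}(w-w^k). \tag{12}$$

7. **If** the step is short and $\omega(y_k)\le\omega_k/2$, set $x_{k+1}=y_k$ and call the iteration *successful*. **Else** set $x_{k+1}=T^i(x_k)$, where $i\ge1$ is the first index such that $\omega(T^i(x_k))\le\omega_k/2$.

---

By Lemma 2, Line 7 is well defined and

$$\omega_{k+1}\le\omega_k/2. \tag{13}$$

A successful iteration uses one new evaluation. Any other iteration uses between $1$ and $\ell+1$. We now examine the three components of the method.

### 3.1 The direction subproblem

Problem (10) is the dual subproblem of [6] with two additional terms. The linear term directs the iterates towards the prescribed point. The last term keeps the weights close to $w^k$. We use a norm rather than its square because linearization errors enter at first order in $\lambda^k-w^k$. The problem is still equivalent to a convex quadratic program with $O(m)$ variables.

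**Lemma 3** *Let $\delta_k=\|\lambda^k-w^k\|_1$. At every iteration,*

$$(g^k)^T(\lambda^*-w^k)\ge\frac{\delta_k}6+\frac{(v^k)^T(\lambda^*-\lambda^k)}{3\tau_k}.$$

**Proof** We omit the index $k$. The gradient at $\lambda$ of the smooth part of (10) is $\hat v=F(x)+J_F(x)s$. If $\lambda_i>0$, moving weight from $i$ to any $j$ is feasible and cannot increase the objective. Taking directional derivatives, we get

$$\begin{aligned}
\hat v_j-\hat v_i&\le2\tau&&\text{if }\lambda_i>0,\\
\hat v_j-\hat v_i&\le0&&\text{if }\lambda_i>w_i,\\
\hat v_j-\hat v_i&\le-2\tau&&\text{if }\lambda_i>w_i\text{ and }\lambda_j<w_j.
\end{aligned} \tag{14}$$

Moreover, $0\le v_j-\hat v_j\le\tau/2$ for all $j$. Indeed, $v=\hat v$ for a long step, while for a short one

$$0\le v_j-\hat v_j\le\frac\kappa2\|s\|^2\le\frac92\kappa^5\omega^2\le\frac\tau2.$$

Let $\bar v=\max_jv_j$. We have $g_i\ge(v_i-\bar v)/(3\tau)$ for all $i$. By the first line of (14), equality holds whenever $\lambda_i>0$. Thus

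$$g^T(\lambda^*-\lambda)\ge\frac{v^T(\lambda^*-\lambda)}{3\tau}.$$

The other two lines of (14) give $g_i\ge-1/6$ if $\lambda_i>w_i$, and $g_j\le-1/2$ if $\lambda_j<w_j$. The positive and negative parts of $\lambda-w$ both have mass $\delta/2$, so $g^T(\lambda-w)\ge\delta/6$. Adding the two inequalities completes the proof. □

### 3.2 Definition of H

The eigenvalues of $H^k$ and of $B^k=(H^k)^{-1}$ always lie in $[1/\kappa,\kappa]$. The memory is emptied every $M$ iterations, instead of being managed as a sliding window. We call each such group of iterations a *cycle*. If $M=\infty$, there is only one cycle.

By (8) and induction, the range of $H^k-I$ is contained in the span of the vectors $s_i,u_i$ of the current cycle. Clipping preserves this property, since it leaves the eigenvalue $1$ unchanged. Therefore

$$H^k=I+QWQ^T,$$

where $Q$ has $r\le\min\{2M,2k,n\}$ orthonormal columns. Clipping only requires the eigendecomposition of an $r\times r$ matrix, as in [25].

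The total storage is thus $O(nr+nm+m^2)$. Apart from the evaluation and the quadratic programs of size $O(m)$, a successful iteration takes $O(nmr+nm^2+r^3)$ operations.

### 3.3 Update of the weights

The vector $q^k$ combines two sources of information on $\lambda^*$. The part $g^k$ favors objectives with large values at the trial point. The part $h^k$ is driven by the secant residual $s_k-H^ku_k$. Update (12) is the online Newton step [22], and we need its standard regret estimate.

**Lemma 4** *Assume that $\|q^k\|_\infty\le1$ for all $k<N$, and let $\zeta_k=(q^k)^T(\lambda^*-w^k)$. Then*

$$\sum_{k<N}(2\zeta_k-\zeta_k^2)\le2+m\ln(1+N).$$

**Proof** See Appendix A. □

Here and below, sums are restricted to the iterations actually performed.

## 4 Convergence analysis

We define

$$A^*=\nabla^2f_{\lambda^*}(x^*),\qquad\Sigma=\|A^*-I\|_F^2.$$

The next assumption is only needed for the explicit rate. It holds whenever all the Hessians are $L$-Lipschitz continuous. The algorithm uses neither $L$ nor $\Sigma$.

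**Assumption 2** There exists $L\ge0$ such that $\|\nabla^2f_{\lambda^*}(x)-A^*\|\le L\|x-x^*\|$ for all $x\in\mathbb R^n$.

**Notation:** We associate three further quantities with iteration $k$.

- The contraction is $\xi_k=\min\{1,\omega(y_k)/\omega_k\}$ for a short step, and $\xi_k=1$ for a long one. The iteration is successful exactly when $\xi_k\le1/2$.
- The secant error is $\eta_k=\|u_k-B^ks_k\|/\|s_k\|$ for a short nonzero step, and $\eta_k=0$ otherwise.
- The Hessian variation is $\nu_k=\max\{\|\nabla^2f_{\lambda^*}(x)-A^*\|:\|x-x^*\|\le4\kappa^2\omega_k\}$.

We measure the quality of a matrix $H\succ0$ by

$$V(H)=\operatorname{Tr}(HA^*)-\ln\det(HA^*)-n\ \ge0.$$

We will use the elementary bounds

$$\frac{\min\{1,t\}}2\cdot\frac{(t-1)^2}t\le t-1-\ln t\le\frac{(t-1)^2}t,\qquad t>0. \tag{15}$$

The first follows from $t-1-\ln t=\int_1^t(1-1/\sigma)\,d\sigma$, and the second from $\ln t\ge1-1/t$.

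The analysis rests on three lemmas. The first shows that a poor contraction reveals either a secant error or a direction in which the weights should move.

**Lemma 5** *At every iteration,*

$$(g^k)^T(\lambda^*-w^k)\ge\frac{\delta_k}6+\frac{\xi_k^2}{96\kappa^5K}-\frac{\beta\eta_k^2}{12\kappa^4}.$$

**Proof** We omit the index $k$ and recall that $\nabla f_\lambda(x)=-Bs$.

Suppose first that the step is short. Then $\|\nabla f_\lambda(y)\|=\eta\|s\|$, also when $s=\mathbf 0$. By strong convexity and (4),

$$f_\lambda(y)\le\min f_\lambda+\frac\kappa2\|\nabla f_\lambda(y)\|^2\le\phi(x^*)+\frac92\kappa^5\eta^2\omega^2.$$

By (4) and Lemma 2,

$$f_{\lambda^*}(y)\ge\phi(x^*)+\frac{\|y-x^*\|^2}{2\kappa}\ge\phi(x^*)+\frac{\xi^2\omega^2}{32\kappa^5}.$$

Since $v=F(y)$ and $\tau=K\omega^2$, we obtain

$$\frac{v^T(\lambda^*-\lambda)}{3\tau}\ge\frac{\xi^2}{96\kappa^5K}-\frac{3\kappa^5}{2K}\eta^2.$$

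As $3\kappa^5/(2K)=\beta/(12\kappa^4)$, the claim follows from Lemma 3.

Suppose now that the step is long. By (4), convexity and $\|x-x^*\|\le\omega$,

$$f_{\lambda^*}(x)\ge f_\lambda(x^*)\ge f_\lambda(x)-s^TB(x^*-x)\ge f_\lambda(x)-\kappa\omega\|s\|.$$

Using the last inequality in (4) and $\|s\|>3\kappa^2\omega$, we get

$$\begin{aligned}
v^T(\lambda^*-\lambda)&=f_{\lambda^*}(x)-f_\lambda(x)+\nabla f_{\lambda^*}(x)^Ts+s^TBs\\
&\ge\|s\|\left(\frac{\|s\|}\kappa-2\kappa\omega\right)\ge3\kappa^3\omega^2.
\end{aligned}$$

Lemma 3 gives $g^T(\lambda^*-w)\ge\delta/6+\kappa^3/K$, which implies the claim. □

The second lemma is the central one. It compares every BFGS update with the same matrix $A^*$, however far $\lambda^k$ is from $\lambda^*$.

**Lemma 6** *At every iteration, $\|h^k\|_\infty\le3\kappa^4\eta_k\le3\kappa^5$ and*

$$(h^k)^T(\lambda^*-w^k)\ge V(\bar H^k)-V(H^k)+\frac{\eta_k^2}{4\kappa^4}-36\kappa^{12}\delta_k-18\kappa^{10}\nu_k^2.$$

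**Proof** The statement is trivial if no update is made. Let the step be short and nonzero, and omit the index $k$.

Since $u=Gs$ with $\kappa^{-1}I\preceq G\preceq\kappa I$, we have $\|s\|^2\le\kappa s^Tu$ and $\|u\|^2\le\kappa s^Tu$. Hence

$$\rho\|s\|^2\le\kappa,\qquad\rho\|s\|\|u\|\le\kappa,\qquad\eta\le\|G-B\|\le\kappa.$$

Also, $\|s-Hu\|=\|H(Bs-u)\|\le\kappa\eta\|s\|$. It follows from (8) that

$$2\|p\|\|s\|\le3\kappa^3\eta. \tag{16}$$

Every row of $Y$ has norm at most $\kappa\|s\|$, which proves the bound on $h=2Yp$.

By (8) and (9),

$$V(\bar H)-V(H)=2p^TA^*s-\ln(\rho s^TBs).$$

The definition of $p$ gives $2p^Tu=1-\rho u^THu$. Setting $P=\rho u^THu$ and $t=s^Tu/(s^TBs)$, we can therefore write

$$V(\bar H)-V(H)=2p^T(A^*s-u)-D,\qquad D=(P-t)+(t-1-\ln t). \tag{17}$$

We have $P\ge t$ by the Cauchy–Schwarz inequality, and $t\ge\kappa^{-2}$. Thus (15) yields

$$D\ge\frac1{2\kappa^2}\left(P-t+\frac{(t-1)^2}t\right)=\frac{\rho\,(u-Bs)^TH(u-Bs)}{2\kappa^2}\ge\frac{\eta^2}{2\kappa^4}. \tag{18}$$

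Now let $G^*=\int_0^1\nabla^2f_{\lambda^*}(x+\sigma s)\,d\sigma$, so that $Y^T\lambda^*=G^*s$. The segment $[x,x+s]$ lies within distance $(1+3\kappa^2)\omega\le4\kappa^2\omega$ of $x^*$. Hence $\|A^*-G^*\|\le\nu$. Using $u=Y^T\lambda$ and (16), we get

$$\begin{aligned}
2p^T(A^*s-u)&=h^T(\lambda^*-\lambda)+2p^T(A^*-G^*)s\\
&\le h^T(\lambda^*-w)+3\kappa^4\eta\delta+3\kappa^3\eta\nu\\
&\le h^T(\lambda^*-w)+\frac{\eta^2}{4\kappa^4}+18\kappa^{12}\delta^2+18\kappa^{10}\nu^2.
\end{aligned}$$

In the last step we applied $\eta c\le\eta^2/(8\kappa^4)+2\kappa^4c^2$ twice. Since $\delta^2\le2\delta$, the result follows from (17) and (18). □

We now add the two estimates. The gain in $\delta_k$ in Lemma 5 pays for the corresponding loss in Lemma 6, and the reverse happens for $\eta_k$.

**Lemma 7** *For all $N\ge1$,*

$$\sum_{k<N}\xi_k^2\le S_N:=192\kappa^5K\left(2+m\ln(1+N)+\frac{2N\Sigma}{\min\{M,N\}}+\sum_{k<N}\nu_k^2\right).$$

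**Proof** Let $a_k=(g^k)^T(\lambda^*-w^k)$ and $b_k=\beta(h^k)^T(\lambda^*-w^k)$. Since $\zeta_k=(a_k+b_k)/2$,

$$2\zeta_k-\zeta_k^2\ge\left(a_k-\frac{a_k^2}2\right)+\left(b_k-\frac{b_k^2}2\right).$$

The entries of $g^k$ lie in $[-1,0]$, so $|a_k|\le1$. Consequently $a_k-a_k^2/2\ge\min\{a_k/2,\,3a_k/2\}$, and Lemma 5 gives

$$a_k-\frac{a_k^2}2\ge\frac{\delta_k}{12}+\frac{\xi_k^2}{192\kappa^5K}-\frac{\beta\eta_k^2}{8\kappa^4}.$$

By Lemma 6, $|b_k|\le6\beta\kappa^4\eta_k$. Recalling that $\beta=1/(432\kappa^{12})$, we have $b_k^2/2\le\beta\eta_k^2/(8\kappa^4)$. The same lemma then gives

$$b_k-\frac{b_k^2}2\ge\beta\left(V(\bar H^k)-V(H^k)\right)+\frac{\beta\eta_k^2}{8\kappa^4}-\frac{\delta_k}{12}-\nu_k^2.$$

Therefore

$$2\zeta_k-\zeta_k^2\ge\frac{\xi_k^2}{192\kappa^5K}+\beta\left(V(\bar H^k)-V(H^k)\right)-\nu_k^2. \tag{19}$$

Next, clipping does not increase $V$. Indeed, if $H$ has eigenvalues $t_i$ and orthonormal eigenvectors $e_i$, then

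$$V(H)=\sum_{i=1}^n\left(t_i\,e_i^TA^*e_i-\ln t_i\right)-\ln\det(A^*)-n.$$

The $i$-th term is convex in $t_i$ and is minimized at $1/(e_i^TA^*e_i)\in[1/\kappa,\kappa]$.

Hence $V(H^{k+1})\le V(\bar H^k)$ within a cycle. Since $V\ge0$, the differences $V(\bar H^k)-V(H^k)$ sum to at least $-V(I)$ over any initial part of a cycle. Applying (15) to the eigenvalues of $A^*$ gives $\beta V(I)\le\beta\kappa\Sigma\le\Sigma$. Moreover, the first $N$ iterations meet at most $2N/\min\{M,N\}$ cycles.

Finally, $\|q^k\|_\infty\le(1+3\beta\kappa^5)/2\le1$. Summing (19) and applying Lemma 4 completes the proof. □

We can now state the main result. Let $\hat x_N$ be the last iterate generated using at most $N$ evaluations, in addition to the one at $x_0$.

**Proposition 1** *Let Assumptions 1 and 2 hold, and set $\Lambda=\ln(1+L\|x_0-x^*\|)$. There exists a constant $C$, depending only on $\kappa$ and bounded by a polynomial in $\kappa$, such that Algorithm 1 satisfies*

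$$\|\hat x_N-x^*\|\le\left[C\left(\frac\Sigma{\min\{M,N\}}+\frac{m\ln(1+N)+\Lambda}N\right)\right]^{N/2}\|x_0-x^*\| \tag{20}$$

*for all $x_0\in\mathbb R^n$, $w^0\in\Delta$, $M\in\mathbb N_+\cup\{\infty\}$ and $N\ge1$.*

**Proof** If the algorithm stops within $N$ evaluations, then $\hat x_N=x^*$. Otherwise, we assign a number $\theta_i$ to each of the first $N$ evaluations. We set $\theta_i=\xi_k$ if the evaluation belongs to a successful iteration $k$, and $\theta_i=1$ if it does not.

A successful iteration has $\omega_{k+1}=\xi_k\omega_k$. Together with (13), this gives

$$\omega(\hat x_N)\le\omega_0\prod_{i=1}^N\theta_i.$$

An unsuccessful iteration has $\xi_k>1/2$ and uses at most $\ell+1$ evaluations. Since every iteration uses at least one, Lemma 7 implies

$$\sum_{i=1}^N\theta_i^2\le4(\ell+1)\sum_{k<N}\xi_k^2\le4(\ell+1)S_N.$$

By the inequality between arithmetic and geometric means and Lemma 2,

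$$\|\hat x_N-x^*\|\le4\kappa^2\left(\frac{4(\ell+1)S_N}N\right)^{N/2}\|x_0-x^*\|. \tag{21}$$

It remains to estimate $\nu_k$. Let $R=L\|x_0-x^*\|$. By Assumptions 1 and 2, (13) and Lemma 2,

$$\nu_k\le\min\{\kappa,\,4\kappa^2L\omega_k\}\le16\kappa^4\min\{1,2^{-k}R\}.$$

Thus $\sum_k\nu_k^2\le256\kappa^8(3+\log_2(1+R))$. We insert this bound in $S_N$. The constant terms are absorbed because $m\ln(1+N)\ge\ln2$, and the leading factor in (21) because $4\kappa^2\le(16\kappa^4)^{N/2}$. This gives (20). □

The asymptotic conclusions do not need Lipschitz continuous Hessians.

**Proposition 2** *Let Assumption 1 hold. Then, for every $M$ and $N$,*

$$\|\hat x_N-x^*\|\le4\kappa^2\,2^{-\lfloor N/(\ell+1)\rfloor}\|x_0-x^*\|.$$

*Moreover, with a constant $C$ as in Proposition 1,*

$$\limsup_{N\to\infty}\|\hat x_N-x^*\|^{1/N}\le\sqrt{C\Sigma/M}.$$

*In particular, convergence is R-superlinear if $M=\infty$.*

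**Proof** At least $\lfloor N/(\ell+1)\rfloor$ iterations are completed within $N$ evaluations, unless $x^*$ is found earlier. The first bound then follows from (13) and Lemma 2.

Inequality (21) was obtained without Assumption 2. Continuity of the Hessians and (13) give $\nu_k\to0$, so $\sum_{k<N}\nu_k^2=o(N)$. Taking $N$-th roots in (21) proves the second bound. □

**Remark 1** The Jacobian $J_F(x^*)$ does not enter (20). The same estimate thus covers boundary and singular points of the Pareto set, as well as points arbitrarily close to them. If the multiplier is not unique, the most favorable one can be used. For $M=\infty$ and under Assumption 2, Lemma 7 also shows that only $O(\Sigma+m\ln(1+N)+\Lambda)$ of the first $N$ iterations are unsuccessful, with a constant depending on $\kappa$.

**Remark 2** We always have $\Sigma\le n\kappa^2$, but $\Sigma$ need not grow with $n$. Suppose that $f_j(x)=\frac12\|x\|^2+\psi_j(x)$, with $\psi_j$ convex and $\operatorname{Tr}\nabla^2\psi_j\le\gamma$, as for regularized logistic losses with bounded data. Then $\Sigma\le\gamma^2$ and we can take $\kappa=1+\gamma$. Any prescribed asymptotic linear factor is therefore achieved with a number of pairs independent of both $n$ and $m$. When $M\le C\Sigma$, on the other hand, our analysis only gives the first bound of Proposition 2.

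**Remark 3** Consider the minimization of a strongly convex $f_0$ subject to convex constraints $c_i(x)\le0$, $i=1,\dots,m-1$, where all Hessians are bounded and Lipschitz continuous. Suppose that the solution $\bar x$ has a KKT multiplier $\mu$, and that a positive bound $\varrho\ge\|\mu\|_1$ is known. Set $f_i=f_0+\varrho c_i$, $f_m=f_0$ and

$$\lambda^*=(\mu/\varrho,\ 1-\|\mu\|_1/\varrho).$$

Then $f_{\lambda^*}$ is the Lagrangian, and $\phi(x)\ge f_{\lambda^*}(x)\ge f_0(\bar x)=\phi(\bar x)$ for all $x$. Hence $x^*=\bar x$ and (3) holds. Given a valid $\kappa$ for these functions, Proposition 1 applies with no further constraint qualification.

## 5 Optimality of the exponent

We now compare Algorithm 1 with all deterministic methods that access $F$ through evaluations. Such methods may store one matrix per objective, or the entire history. The proof adapts the classical resisting oracle argument for quadratics [26]. The rate has the form known for conjugate gradients on Hilbert–Schmidt perturbations of the identity [27].

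**Proposition 3** *Let $m\ge1$, $1\le\bar\Sigma\le N$ and $n\ge2N+4$. Consider a deterministic method that makes an evaluation at $x_0=\mathbf 0$, makes $N$ further evaluations and returns $\hat x$. There exists a problem with $m$ quadratic objectives, satisfying Assumptions 1 and 2 with $\kappa=2$, $L=0$ and $\Sigma\le\bar\Sigma$, whose only Pareto optimal point $x^*\neq x_0$ satisfies*

$$\|\hat x-x^*\|\ge\left(\frac{\bar\Sigma}{1024N}\right)^{N/2}\|x_0-x^*\|.$$

**Proof** Let $\theta=\sqrt{\bar\Sigma/(16N)}\le1/4$. For orthonormal vectors $e_1,\dots,e_{N+2}$, to be chosen below, let

$$U=\sum_{i=1}^{N+1}e_{i+1}e_i^T,\qquad f_1(x)=\dots=f_m(x)=\frac12\|(I-\theta U)x-e_1\|^2.$$

The common minimizer is $x^*=\sum_{i=1}^{N+2}\theta^{i-1}e_i$, and $\|x^*\|\le2$. The Hessian $A^*=(I-\theta U)^T(I-\theta U)$ has its eigenvalues in $[(1-\theta)^2,(1+\theta)^2]\subset[1/2,2]$. Furthermore,

$$\|A^*-I\|_F^2\le(2\theta+\theta^2)^2(N+1)\le11\theta^2N\le\bar\Sigma.$$

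Let $y_1=x_0,y_2,\dots,y_{N+1}$ be the evaluation points, and let $y_{N+2}=\hat x$. Once $y_i$ is known, we choose a unit vector $e_i$ orthogonal to $y_1,\dots,y_i$ and $e_1,\dots,e_{i-1}$. This is possible because $n\ge2N+4$.

We check that this choice is consistent. Since $e_l^Ty_i=0$ for $l\ge i$, the residual $r_i=(I-\theta U)y_i-e_1$ depends only on $y_i$ and $e_1,\dots,e_i$. It is orthogonal to $e_l$ for all $l>i$. Hence the value $\frac12\|r_i\|^2$ and the gradient $r_i-\theta U^Tr_i$ do not depend on the vectors chosen later.

Finally, $e_{N+2}^T\hat x=0$, so

$$\|\hat x-x^*\|\ge\theta^{N+1}\ge\frac12\theta^{N+1}\|x^*\|.$$

Since $\theta/2\ge1/(8\sqrt N)\ge8^{-N}$, the right-hand side is at least $(\theta/8)^N\|x^*\|$, as claimed. □

For $M\ge N$, the two bounds agree up to a constant factor in the base whenever $m\ln(1+N)+\Lambda\le\bar\Sigma\le N$. In the high accuracy regime they determine the complexity to leading order.

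**Corollary 1** *Fix $m\ge1$, $\kappa\ge2$, $\bar\Sigma\ge1$ and $\bar\Lambda\ge0$. Consider all instances, in all dimensions, that satisfy Assumptions 1 and 2 with $\Sigma\le\bar\Sigma$ and $\Lambda\le\bar\Lambda$. The least number of evaluations with which a deterministic method can guarantee $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ on this class is*

$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

*Algorithm 1 with $M=\infty$ attains this bound.*

**Proof** Let $\varepsilon_N$ be the best worst-case relative error achievable with $N$ evaluations after the one at $x_0$. This sequence is nonincreasing. By Propositions 1 and 3,

$$\ln(1/\varepsilon_N)=\left(\tfrac12+o(1)\right)N\ln N,$$

and the upper bound on $\varepsilon_N$ is provided by Algorithm 1. Inverting this relation gives the result. □

## 6 Conclusions

We have shown that, for strongly convex problems with known spectral bounds and Lipschitz Hessians, one BFGS matrix suffices to reach any prescribed Pareto optimal point with the optimal dimension-free superlinear exponent. The number of objectives only adds the term $m\ln(1+N)$ to the estimate, and degeneracy plays no role. With $M$ stored pairs, the asymptotic linear factor is at most of order $\sqrt{\Sigma/M}$.

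These results concern Algorithm 1 and do not establish the same rates for the monotone, sliding window method of [6]. Our parameters were chosen to keep the proofs short, the polynomial in $\kappa$ has high degree, and we have not tested the method numerically. It remains open whether the term $m\ln(1+N)$ can be reduced, and whether clipping and the knowledge of $\kappa$ can be avoided.

## A Proofs of technical results

### Lemma 1

**Proof** The function $\phi$ is strongly convex, so it has a unique minimizer $x^*$. If $F(y)\le F(x^*)$, then $\phi(y)\le\phi(x^*)$ and $y=x^*$. Thus $x^*$ is Pareto optimal.

Conversely, if $\bar x$ is Pareto optimal and $z=F(\bar x)$, then $\phi(y)\ge0=\phi(\bar x)$ for all $y$.

Finally, (3) expresses the condition $\mathbf 0\in\partial\phi(x^*)$, since this subdifferential is the convex hull of the active gradients. □

### Lemma 2

**Proof** Let $\Phi$ be the function minimized in (5). It is strongly convex with modulus $\kappa$, and $\phi\le\Phi$ by Assumption 1. Using also the strong convexity of each $f_j$, we have

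$$\phi(x^*)+\frac\kappa2\|T(x)-x^*\|^2\le\Phi(T(x))+\frac\kappa2\|T(x)-x^*\|^2\le\Phi(x^*)\le\phi(x^*)+\frac{\kappa-\kappa^{-1}}2\|x-x^*\|^2.$$

Consequently,

$$\|T(x)-x^*\|\le\sqrt{1-\kappa^{-2}}\,\|x-x^*\|\le\left(1-\frac1{2\kappa^2}\right)\|x-x^*\|.$$

The triangle inequality gives $\|x-x^*\|/(2\kappa^2)\le\|T(x)-x\|\le2\|x-x^*\|$, which is the first claim. The second follows from

$$\omega(T^\ell(x))\le4\kappa^2e^{-\ell/(2\kappa^2)}\|x-x^*\|\le\omega(x)/2.\qquad\square$$

### Lemma 4

**Proof** Write $\|d\|_E^2=d^TEd$. By (12), $w^{k+1}$ is the projection of $w^k+(E^{k+1})^{-1}q^k$ onto $\Delta$ in the norm $\|\cdot\|_{E^{k+1}}$. Since $\lambda^*\in\Delta$,

$$\|w^{k+1}-\lambda^*\|_{E^{k+1}}^2\le\|w^k-\lambda^*\|_{E^k}^2+\zeta_k^2-2\zeta_k+(q^k)^T(E^{k+1})^{-1}q^k.$$

By the matrix determinant lemma,

$$(q^k)^T(E^{k+1})^{-1}q^k=1-\frac{\det(E^k)}{\det(E^{k+1})}\le\ln\frac{\det(E^{k+1})}{\det(E^k)}.$$

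We may assume that $N$ iterations are performed. Summing the inequalities gives

$$\sum_{k<N}(2\zeta_k-\zeta_k^2)\le\|w^0-\lambda^*\|^2+\ln\det(E^N).$$

The first term is at most $2$. Since $\operatorname{Tr}(E^N)\le m(1+N)$, the second is at most $m\ln(1+N)$. □
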